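# A short proof of coherence and strong coherence for CCN⁺

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning with requirements, Neuro-symbolic AI, Directional resolution

## Abstract

CCN⁺, introduced by Giunchiglia, Tatomir, Stoian and Lukasiewicz, adds to a neural network a layer that enforces a finite, consistent set of propositional clauses. The layer comes with two guarantees. If no network output equals the decision threshold, the final prediction satisfies the clauses (coherence). If, moreover, the rules compiled from the clauses are saturated, the head of each rule scores at least as high as its body (strong coherence). These results were originally proved by two separate inductions, the second with a nested case analysis. We derive both, under the hypotheses of the original proofs, from one short lemma. After a change of scale, each takes a few lines, and the main case analysis is replaced by the identity $\max(a,b)+\min(a,b)=a+b$.

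## 1. Introduction

A multi-label classifier can be accurate and still predict combinations of labels that are known to be impossible. One remedy is to correct its scores in a final layer. CCN⁺ [1] does so for arbitrary consistent propositional requirements. It compiles them into rules by directional resolution [2,3], and then clamps each score, in a fixed order, between bounds computed from the earlier scores.

Two theorems establish that this layer is correct. Theorem 1 of [1] states that the thresholded output satisfies the requirements. Theorem 2 of [1] concerns the scores themselves: for saturated requirements, no rule has a head that scores below its body. The second is the harder result. Its proof passes through five successive case distinctions, some of them settled by symmetry, which makes it difficult to see what saturation contributes.

In this paper, we prove both theorems with one idea. We rescale the scores to $[-1,1]$ and attach two numbers to each clause: the value of its head, and the largest value among its other literals. Coherence asks that their *maximum* be positive, and strong coherence that their *sum* be non-negative. Whenever the sum is negative, the layer itself selects a resolvent that is lower in the ordering and has the same maximum. Under saturation, this resolvent also has a negative sum. Hence neither guarantee has a lowest counterexample.

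Our contributions are the following.

- We give a self-contained proof of Theorems 1 and 2 and Corollary 2.1 of [1]. The only fact taken from logic is the soundness of resolution. The simplification is greatest for strong coherence, while for coherence the argument becomes a classical one.
- We show that the proof also covers rules that are saturated during compilation. In contrast, the single pass after compilation described in [1] does not always produce a saturated set, and strong coherence can fail for its output.

We do not consider the loss function of CCN⁺ (Theorem 3 of [1]).

Section 2 recalls the layer, and Section 3 contains the proofs. Section 4, on which those proofs do not depend, explains how to obtain saturated rules. Section 5 compares our argument with earlier ones, and Section 6 concludes.

## 2. Preliminaries and notation

The definitions in this section are those of [1], written in terms of clauses.

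A *label ordering* $\lambda$ lists the labels as $A_1,\dots,A_n$, from lowest to highest. A *literal* is a label or its negation, with $\neg\neg A=A$. A *clause* is a set of literals with no complementary pair, read as a disjunction. The *requirements* are a finite, consistent set $\Pi$ of clauses. For each data point, a *model* $h$ gives every label $A$ a score $h_A\in[0,1]\setminus\{1/2\}$, and it *predicts* the labels that score above $1/2$. We fix an arbitrary data point and leave it out of the notation.

The *head* of a non-empty clause is the literal on its highest label. We write a clause as $C\vee l$ only when $l$ is its head and $C$ is the possibly empty set of its other literals. Its *rule* has head $l$ and *body* $\{\neg q:q\in C\}$.

**Compilation.** Let $\Pi_n=\Pi$. For $i=n,\dots,1$, obtain $\Pi_{i-1}$ from $\Pi_i$ by

1. adding the *resolvent* $C\cup D$ for all $C\vee A_i$ and $D\vee\neg A_i$ in $\Pi_i$ such that $C\cup D$ has no complementary pair, and
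2. deleting the clauses in which $A_i$ occurs.

Let $\Gamma=\Pi_0\cup\dots\cup\Pi_n$, so that $\Pi\subseteq\Gamma$. A clause is kept until the label of its head is reached. The clauses deleted at the step for $A$ are therefore exactly those of $\Gamma$ with head $A$ or $\neg A$. Their rules form the sets $\mathcal R_A^+$ and $\mathcal R_A^-$, respectively. By construction, and because resolution is sound and $\Pi$ is consistent, we have:

> **(R)** The empty clause is not in $\Gamma$. If $C\vee A$ and $D\vee\neg A$ are in $\Gamma$, and $C\cup D$ has no complementary pair, then $C\cup D\in\Gamma$.

**The layer.** The output of CCN⁺ is computed from the lowest label upwards by

$$
\begin{gathered}
\mathrm{ReqL}_A=\min(\max(h_A,b_A^+),b_A^-),\qquad \mathrm{ReqL}_{\neg A}=1-\mathrm{ReqL}_A,\\
b_A^+=\max_{r\in\mathcal R_A^+}\ \min_{l\in body(r)}\mathrm{ReqL}_l,\qquad
b_A^-=1-\max_{r\in\mathcal R_A^-}\ \min_{l\in body(r)}\mathrm{ReqL}_l,
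\end{gathered}\tag{1}
$$

where an empty maximum is $0$ and an empty minimum is $1$.

CCN⁺ is *coherent* with $\Pi$ if its prediction always satisfies $\Pi$. It is *strongly coherent* with a set of clauses if the rule $r$ of each of them always satisfies

$$\min_{l\in body(r)}\mathrm{ReqL}_l\le \mathrm{ReqL}_{head(r)}.\tag{2}$$

The *saturating label* of $A$ is the highest label occurring in a body of $\mathcal R_A^+\cup\mathcal R_A^-$. It exists unless all these bodies are empty. The set $\Pi$ is *saturated* if, for every $A$ that has a saturating label, this label occurs in every body of $\mathcal R_A^+\cup\mathcal R_A^-$. The condition thus concerns all the compiled rules, including those of resolvents.

## 3. Coherence and strong coherence

We first change the scale. The *value* of a literal $l$ and of a set $C$ of literals is

$$u(l)=2\,\mathrm{ReqL}_l-1,\qquad u(C)=\max_{q\in C}u(q).$$

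On this scale, an empty maximum is $-1$ and an empty minimum is $1$. We have $u(\neg l)=-u(l)$, so the minimum over the body of the rule of $C\vee l$ is $-u(C)$. Since the rescaling is increasing, (1) becomes

$$u(A)=\min\Big(\max\big(2h_A-1,\ \max_{C\vee A\in\Gamma}(-u(C))\big),\ \ \min_{D\vee\neg A\in\Gamma}u(D)\Big).\tag{3}$$

No value is $0$, because all values arise from the non-zero numbers $2h_A-1$ and $\pm1$ by minima, maxima and changes of sign. We call $u(C)+u(l)$ the *slack* of $C\vee l$. Then:

1. the prediction violates $C\vee l$ exactly when $u(C)$ and $u(l)$ are both negative;
2. the rule of $C\vee l$ violates (2) exactly when the slack is negative.

### 3.1. Basic case

For intuition, suppose that only two clauses, $C\vee A$ and $D\vee\neg A$, have their head on $A$. They ask for

$$-u(C)\le u(A)\le u(D).$$

If the bounds are compatible, the layer meets both. Otherwise the upper bound wins, and $u(A)=u(D)$. We can then replace $A$ by $D$ in $C\vee A$ without changing the value of the clause, and the result is the resolvent $C\cup D$. The slack, however, may increase.

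**Example 1.** Let $\Pi=\{A_1\vee A_2\vee A_3,\ \neg A_3\}$ and $h_{A_1}=h_{A_2}=0.8$. The three labels get the values $0.6$, $0.6$ and $-1$. The first clause and the resolvent $A_1\vee A_2$ both have value $0.6$, but their slacks are $-0.4$ and $1.2$.

In this example, the head of the resolvent comes from only one of the two clauses. Saturation forces it to come from both, and this will prevent the slack from increasing.

### 3.2. General case

**Lemma 1.** *If $C\vee l\in\Gamma$ has negative slack, then there is a clause $D\vee\neg l\in\Gamma$ such that $u(D)=u(l)$ and $C\cup D\in\Gamma$.*

**Proof.** By (3), every $D\vee\neg A\in\Gamma$ has slack $u(D)-u(A)\ge0$, so $l$ is a label $A$. The first argument of the outer minimum in (3) is at least $-u(C)>u(A)$. Hence $u(A)$ equals the second argument and is below $1$, which gives $u(A)=u(D)$ for some $D\vee\neg A\in\Gamma$. A pair $q\in C$, $\neg q\in D$ would make the slack $u(C)+u(D)$ at least $u(q)+u(\neg q)=0$. So there is no such pair, and $C\cup D\in\Gamma$ by (R). □

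By (R), the clause $C\cup D$ is non-empty. It therefore has a head, which is lower than $l$.

**Theorem 1** (Theorem 1 of [1]). *For every finite, consistent set $\Pi$ of clauses, every model $h$ and every label ordering, CCN⁺ is coherent with $\Pi$.*

**Proof.** Otherwise, take a violated clause $C\vee l\in\Gamma$ with lowest head. Both $u(C)$ and $u(l)$ are negative, so Lemma 1 gives $C\cup D\in\Gamma$ with $u(D)=u(l)<0$. This clause is violated and has a lower head, a contradiction. □

**Theorem 2** (Theorem 2 of [1]). *In the setting of Theorem 1, suppose that $\Pi$ is saturated, or has been replaced by any equivalent saturated set before compilation. Then CCN⁺ is strongly coherent with $\Gamma$, and in particular with that saturated set.*

**Proof.** Otherwise, take a clause $C\vee l\in\Gamma$ with negative slack and lowest head. Let $D$ be given by Lemma 1, and write $C\cup D=E\vee p$. By saturation, the highest label of $C\cup D$ occurs in both $C$ and $D$. Since $C\cup D$ has no complementary pair, $p\in C\cap D$. Together with $E\subseteq C\cup D$, this gives

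$$u(E)+u(p)\ \le\ \max(u(C),u(D))+\min(u(C),u(D))\ =\ u(C)+u(l)\ <\ 0.\tag{4}$$

Thus $E\vee p\in\Gamma$ has negative slack and a lower head, a contradiction. □

**Corollary 2.1** (Corollary 2.1 of [1]). *Under the assumptions of Theorem 2, every label $A$ satisfies $b_A^+\le b_A^-$ and*

$$\min(\max(h_A,b_A^+),b_A^-)=\max(\min(h_A,b_A^-),b_A^+).$$

**Proof.** Applying (2) to the rules of $\mathcal R_A^+$ and $\mathcal R_A^-$ gives $b_A^+\le\mathrm{ReqL}_A\le b_A^-$. Both sides of the identity are then the point of $[b_A^+,b_A^-]$ nearest to $h_A$. □

**Remark 1** (other negations). The theorems of [1] are written for the negation $1-v$, with a comment that other strict negations may be used. Let $f$ be a continuous, strictly decreasing map of $[0,1]$ onto itself. Use $f$ in place of $1-v$ in (1), and its fixed point $\theta$ in place of $1/2$.

Theorem 1 always carries over. Rounding to $\{0,1\}$ at $\theta$ commutes with minima and maxima and turns $f$ into $1-v$. The prediction is therefore that of the standard layer on the rounded scores.

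Theorem 2 carries over exactly when $f$ is an involution. In that case, the increasing rescaling $v\mapsto v-f(v)$ turns $f$ into a change of sign, and the proofs are unchanged. Conversely, take the saturated set $\{A_1\vee A_2,\ \neg A_1\vee\neg A_2\}$ and $h_{A_1}=v$. Strong coherence gives $f(v)\le\mathrm{ReqL}_{A_2}$ and $v\le f(\mathrm{ReqL}_{A_2})$. Hence $v\le f(f(v))$ for all $v$, the case $v=\theta$ being trivial. Applying this to $f(v)$, and using that $f$ is strictly decreasing, gives the reverse inequality.

## 4. Obtaining saturated rules

Every $\Pi$ has an equivalent saturated set, so the replacement in Theorem 2 is always possible. For each truth assignment violating $\Pi$, take the clause on all $n$ labels that excludes just that assignment. When this set is compiled, every clause of $\Pi_i$ mentions all of $A_1,\dots,A_i$, so the set is saturated.

A more economical tool, taken from [1], is *splitting*. A clause whose rule lacks the saturating label $B$ is replaced by its two *halves*, obtained by adding $B$ and $\neg B$, respectively. The procedure described in [1] splits once, after compilation, and converts the resulting rules back into requirements. This does not always establish the hypothesis of Theorem 2, and the conclusion can then fail.

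**Example 2.** Let $h_{A_1}=h_{A_2}=0.6$, $h_{A_3}=0.9$, and

$$\Pi=\{A_1\vee A_2\vee A_4,\quad A_3\vee\neg A_4,\quad \neg A_4\vee A_5,\quad \neg A_4\vee\neg A_5\}.$$

The resolvents are $\neg A_4$, $A_1\vee A_2\vee A_3$ and $A_1\vee A_2$. The saturating label of $A_4$ is $A_3$, so splitting produces, among others, the rule

$$r:\quad \neg A_1\wedge\neg A_2\wedge A_3\to A_4.$$

If the split clauses are compiled afresh, $\neg A_4$ is derived again, so they do not form a saturated set. The first four outputs are then $0.6$, $0.6$, $0.6$ and $0$. If the split rules are instead used directly in (1), these outputs are $0.6$, $0.6$, $0.9$ and $0.1$. In both cases the body of $r$ scores $0.4$, which is more than its head.

The remedy is to split during compilation. At step $i$, first split the clauses with head on $A_i$ with respect to their current saturating label, and only then resolve and delete them. Let $\Gamma^*$ be the set of clauses deleted in this way over all steps.

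**Proposition 1.** *In the setting of Theorem 1, $\Gamma^*$ is equivalent to $\Pi$. The layer (1) built directly from the rules of $\Gamma^*$ is strongly coherent with $\Gamma^*$ and coherent with $\Pi$.*

**Proof.** Splitting and resolution are sound, so $\Pi$ entails $\Gamma^*$ and no resolvent is empty. Each clause of $\Pi$, and each resolvent, either lies in $\Gamma^*$ or has both halves in $\Gamma^*$. In particular, $\Gamma^*$ entails $\Pi$.

Suppose that some clause of $\Gamma^*$ has negative slack, and take one with lowest head. Equation (3) holds with $\Gamma^*$ in place of $\Gamma$. The arguments for Lemma 1 and inequality (4) thus give a resolvent $E\vee p$ with negative slack, a lower head, and $u(p)\le\min(u(C),u(D))<0$. By minimality it is not in $\Gamma^*$, so it was split on some label $B$ lower than $p$. Choose $q\in\{B,\neg B\}$ with $u(q)<0$. The half containing $q$ lies in $\Gamma^*$, has head $p$, and has slack $\max(u(E),u(q))+u(p)<0$. This contradicts minimality.

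Coherence follows because a violated clause has negative slack. □

## 5. Related work

The layer, the notion of saturation, and the statements of Theorems 1 and 2 and Corollary 2.1 are due to Giunchiglia et al. [1], which is the closest work. There, coherence is proved by induction on the number of labels, with cases for the sign of the head and for whether two bodies contain complementary literals. Strong coherence is proved by a second induction, which repeats these two distinctions and adds three more:

1. the sign of the saturating label,
2. which of the two remaining bodies has the smaller minimum, and
3. how the larger of these minima compares with the score of the saturating label.

In our proof, the two shared distinctions take one sentence each in Lemma 1, and inequality (4) replaces the other three. We know of no other published proof of strong coherence.

The Boolean background is classical. Variable elimination by resolution goes back to Davis and Putnam [2], and Dechter and Rish [3] showed that a model can be read off the compiled clauses without backtracking. Reducing a minimal false clause to a smaller one is the standard method for ordered resolution; see Bachmair and Ganzinger [4]. Our proof of Theorem 1 is an instance of that method, and we claim no novelty for it. What we add is that the same reduction works for the slack.

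Resolution under min–max semantics was studied by Lee [5]. Daniele and van Krieken [6] use a signed scale and observe that the sign map is a homomorphism onto Boolean logic, which is the rounding argument of Remark 1. Combining this observation with [3] gives another route to Theorem 1. That route leaves the induction inside the cited result, and it discards the magnitudes with which Theorem 2 is concerned.

Later layers use variable elimination for other kinds of constraints: disjunctions of linear inequalities in [7], which generalizes Fourier–Motzkin elimination, and clauses over categorical variables in [8]. Their guarantees concern constraint satisfaction and are developed from lemmas on extending partial solutions. Fourier–Motzkin elimination also offers a reading of (4). Eliminating $u(A)$ from $-u(C)\le u(A)\le u(D)$ leaves $u(C)+u(D)\ge0$, and saturation makes this a consequence of the non-negative slack of the Boolean resolvent.

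## 6. Conclusions

Coherence of CCN⁺, and its strong coherence for saturated requirements, follow from one observation: a clause with negative slack has a lower resolvent of the same value. Saturation is used once, to place the head of that resolvent in both parent clauses, so that the slack stays negative. The same argument applies when the rules are saturated during compilation.
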